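# Replicable Rounding in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold nearby points $x,y\in\mathbb R^d$ and a common random seed. Without communicating, they want to round their points to the same nearby integer vector. Kindler, O'Donnell, Rao and Wigderson achieved failure probability $2\pi\|x-y\|_2$ in exponential time. Known polynomial-time schemes lose a factor of nearly $\sqrt d$, which costs efficient replicable estimators a factor of nearly $d$ in samples. We remove this loss. For every fixed $\gamma>0$, we achieve failure probability $2\pi e^{\gamma}\|x-y\|_2$ in expected time $d^{3+o(1)}$. This gives an efficiently computable periodic tiling with optimal surface area $O(\sqrt d)$, and replicable mean estimators that are both efficient and sample-optimal, settling a problem left open by Hopkins, Impagliazzo, Kane, Liu and Ye. More generally, we give a polynomial-time correlated sampler for product distributions whose disagreement probability is at most a constant times their total variation distance. The algorithm resembles batched elimination with shared random thresholds in replicable bandits.

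## 1 Introduction

A statistical conclusion is easier to trust when a second study, on fresh data, reaches exactly the same conclusion. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] made this a formal requirement. An algorithm is *$\rho$-replicable* if, for every data distribution, two executions with independent samples and a shared seed return the same output with probability at least $1-\rho$.

The usual way to meet the requirement is to compute an ordinary estimate and round it. The two executions have close estimates, and the seed places the rounding boundaries so that they rarely separate the two. The number of samples needed is then governed by the following quantity.

**Definition 1 (Rounding Scheme).** A rounding scheme is a random map $R:\mathbb R^d\to\mathbb Z^d$ with $\|R(x)-x\|_\infty<1$. It has *sensitivity* $\alpha$ if
$$\Pr[R(x)\ne R(y)]\le\alpha\|x-y\|_2\qquad\text{for all }x,y\in\mathbb R^d.$$
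It is *periodic* if $R(x+z)=R(x)+z$ for all $z\in\mathbb Z^d$.

Rounding each coordinate at its own random threshold is fast, but has sensitivity $\sqrt d$. The "spherical cubes" of [KORW08] have sensitivity $2\pi$, but take exponential time to evaluate.

Hopkins et al. [HIKLY24] showed that this gap is the computational bottleneck of high-dimensional replicable estimation. They proved a computational equivalence between replicable mean estimation and approximate tilings of small surface area. They also determined the optimal sample complexity up to logarithms. Their efficient estimators use about $d$ times as many samples, and they left open whether efficient tilings with nearly optimal surface area exist. This is the question we study:

> *Can rounding with dimension-free sensitivity be carried out in polynomial time?*

We show that it can. Our algorithm resembles the replicable bandit algorithm of Esfandiari et al. [EKK+23]. The latter eliminates arms in logarithmically many batches using shared random thresholds, and its loss in replicability does not grow with the number of batches. We treat partial outputs of the rounding scheme as arms and eliminate them in $\lceil\log_2 d\rceil$ batches. The new ingredient is a soft elimination rule that nearly preserves Hellinger distance. Table 1 lists the consequences.

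**Summary of Results**

| Setting | Earlier, polynomial time | Earlier, unrestricted time | This work, polynomial time | Statement |
|---|---|---|---|---|
| Sensitivity of rounding | $\sqrt d$ | $2\pi$ | $2\pi e^\gamma$ | Theorem 4 |
| Surface area of a periodic tile | $d$ | $\sqrt d$ | $O(\sqrt d)$ | Corollary 5 |
| Samples, mean in $\ell_\infty$ | $d^2/(\varepsilon\rho)^2$ | $d/(\varepsilon\rho)^2$ | $O(d/(\varepsilon\rho)^2)$ | Theorem 6 |
| Samples, mean in $\ell_2$ | $d^3/(\varepsilon\rho)^2$ | $d^2/(\varepsilon\rho)^2$ | $O(d^2/(\varepsilon\rho)^2)$ | Theorem 6 |
| Samples, composing $d$ algorithms | $nd^2$ | $nd$ | $O(nd)$ | Theorem 7 |

*Table 1. The earlier bounds are the best known to us, with logarithmic factors omitted. The confidence level is constant. In the last row, each algorithm uses $n$ samples and $\rho$ is constant.*

Throughout, $d\ge2$. Running times are expectations over the seed, for a worst-case input, and count real arithmetic and elementary functions at unit cost. Appendix F gives a polynomial-time implementation with finitely many bits.

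### 1.1 Related Work

**Replicability.** Rounding after a random shift goes back at least to Saks and Zhou [SZ99], and underlies the replicable statistical queries of [ILPS22]. Random elimination thresholds were used for bandits in [EKK+23]; see [DB26] for recent work on that problem.

In high dimensions, the best sample bounds come from foams or correlated sampling over exponentially large sets. Examples are mean estimation [BGH+23, HIKLY24], reinforcement learning [KVYZ23] and composition [BBE+26]. The closest work to ours is [HIKLY24]. It obtains efficient algorithms by allowing preprocessing, adaptive sampling of coordinates, or approximate replicability. We need none of these relaxations. Efficient replicable learning of parities is studied in [NST26].

**Foams and Correlated Sampling.** Correlated sampling appears in [Bro97, KT02, Hol07]. Its combination with Hellinger distance and squared-sine densities comes from work on parallel repetition [Raz08, BHH+08, KORW08], and we use both devices. Naor and Regev [NR23] construct convex tiles of surface area $d^{1/2+o(1)}$. Bun et al. [BGH+23] give cryptographic evidence that correlated sampling cannot be efficient for all efficiently samplable distributions. Some structure, such as independence of coordinates, therefore appears necessary.

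**Particle Methods.** The hard rule of Section 2.2 is threshold sampling [DLT05], which is also used to prune particle filters [FC03]. Merging weighted lists along a tree is the pattern of divide-and-conquer sequential Monte Carlo [LJN+17]. Our contribution is the soft rule and the resulting dimension-free comparison of two executions.

## 2 Rounding and Correlated Sampling

This section explains why the two natural approaches fail. For product distributions $p=p_1\otimes\dots\otimes p_d$ and $q=q_1\otimes\dots\otimes q_d$, write
$$H(p,q)=\Big(\sum_{i=1}^d\|\sqrt{p_i}-\sqrt{q_i}\|_2^2\Big)^{1/2},\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1 .$$

### 2.1 Warm-up I: One Coordinate at a Time, or All at Once

Let $R_i(x)=\lfloor x_i+U_i\rfloor$, with independent shared uniforms $U_i$. Coordinate $i$ disagrees with probability $\min\{1,|x_i-y_i|\}$. For close points these probabilities add up to about $\|x-y\|_1$, which can be $\sqrt d\,\|x-y\|_2$.

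To do better, give each coordinate a choice between two grids of boundaries, and let it favor the grid it is far from. This defines a product distribution $p^x$ on $\{0,1\}^d$ with $H(p^x,p^y)=O(\|x-y\|_2)$. The parties can then run rejection sampling on a common stream of uniform proposals from $\{0,1\}^d$. They disagree with probability $O(H(p^x,p^y))$, but the wait for an accepted proposal is exponentially long.

### 2.2 Warm-up II: Batched Elimination with a Hard Threshold

Elimination offers a way to avoid the wait. Keep a weighted list of candidates for each block of coordinates. In each batch, merge adjacent blocks by multiplying weights, and eliminate most of the merged candidates using shared random thresholds.

Fix $t>0$. A candidate with weight $w$ and shared uniform number $u\in[0,1)$ receives the new weight
$$F_t(w,u)=\max\{w,t\}\cdot\mathbf 1\{ut<w\}.$$
Its expected weight is still $w$, and it survives with probability at most $w/t$. The lists therefore stay short.

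Merging is harmless, because squared Hellinger distances are subadditive over products. Elimination is not. For $w<w'\le t$,
$$\mathbb E\Big(\sqrt{F_t(w,U)}-\sqrt{F_t(w',U)}\Big)^2=w'-w .$$
The original distance $(\sqrt w-\sqrt{w'})^2$ was of second order in $w'-w$, and the new one is of first order. After one batch, the errors of different blocks again add linearly.

## 3 Soft Elimination with Random Thresholds

The analysis in [EKK+23] rests on the observation that, when thresholds range over geometric scales, an arm is contested at only a constant number of them. The same holds for our candidates. Given $w$ and $u$, a small change in $w$ affects survival only at thresholds near $t=w/u$. We exploit this by spreading a candidate's weight over many scales, so that no single scale decides its fate.

Fix $\theta\in(0,1]$ and $L>0$. Let $g(r)=\frac2L\sin^2(\pi r/L)$ on $[0,L]$ and $g=0$ elsewhere. This is a probability density. The soft elimination rule is
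$$F(w,u)=\int_0^L g(r)\,F_{\theta e^{-r}}(w,u)\,dr. \tag{1}$$
It can be evaluated in constant time, since $g(r)$ and $e^{-r}g(r)$ have elementary antiderivatives.

**Lemma 2 (Soft Elimination).** *Let $U$ be uniform on $[0,1)$ and let $\eta=4\pi^2/L^2$. For all $w,w'\ge0$:*

1. *$F(0,u)=0$ for all $u$, $\ \mathbb E F(w,U)=w$, and $\operatorname{Var}F(w,U)\le\theta w$.*
2. *$\Pr[F(w,U)>0]\le e^Lw/\theta$.*
3. *$\mathbb E\big(\sqrt{F(w,U)}-\sqrt{F(w',U)}\big)^2\le(1+\eta)\big(\sqrt w-\sqrt{w'}\big)^2$.*
4. *$\mathbb E|F(w,U)-F(w',U)|\le\sqrt{1+\eta}\;|w-w'|$.*

The proof is in Appendix E.1. By item 3, the total distortion over $B$ batches is constant once $L$ is of order $\sqrt B$. By item 2, this enlarges the lists by a factor $e^{O(\sqrt B)}$, which is $d^{o(1)}$ for $B=\lceil\log_2d\rceil$.

## 4 Efficient Correlated Sampling for Product Distributions

The input consists of distributions $p_1,\dots,p_d$ on the integers, each given as a list of at most $k$ values with their probabilities. Fix a binary tree of depth $B=\lceil\log_2d\rceil$ with leaves $1,\dots,d$, in which every internal node has two children. Let $I_v$ be the set of leaves below node $v$.

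Every candidate $z\in\mathbb Z^{I_v}$ needs a shared uniform number. Pairwise independence suffices, so we set
$$U_v(z)=\alpha_{v,0}+\sum_{i\in I_v}\alpha_{v,i}z_i \pmod 1, \tag{2}$$
where the $\alpha_{v,i}$ are independent uniforms from the seed. For $z\ne z'$, the difference $U_v(z)-U_v(z')$ is uniform modulo one and does not involve $\alpha_{v,0}$. Hence $U_v(z)$ and $U_v(z')$ are independent uniforms. Let $V$ be one more independent function of the form (2), defined on $\mathbb Z^d$.

> **Algorithm 1: Correlated Sampling by Batched Elimination (Theorem 3)**
>
> 1. **Input:** $p_1,\dots,p_d$ and parameters $0<\nu\le\gamma\le1$.
> 2. **Initialization:** $L\leftarrow2\pi\sqrt{B/\gamma}$, $\ \theta\leftarrow1/d$, $\ \kappa\leftarrow\nu/4$.
> 3. Start a trial: read fresh functions $(U_v)_v$ and $V$ from the shared seed.
> 4. Set $W_i\leftarrow p_i$ at each leaf $i$.
> 5. Process the internal nodes from the bottom up. If $v$ has children $a,b$, then for each $z=(z_a,z_b)\in\operatorname{supp}W_a\times\operatorname{supp}W_b$ set
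> $$W_v(z)\leftarrow F\big(W_a(z_a)W_b(z_b),\,U_v(z)\big).$$
> Store only the candidates of positive weight.
> 6. Set $S\leftarrow\{z:V(z)<\kappa W_{\rm root}(z)\}$.
> 7. If $S\neq\emptyset$, **return** its lexicographically first element. Otherwise go to line 3.

Each trial reads $O(d\log d)$ numbers from the seed, at positions that do not depend on the input.

**Theorem 3.** *Let $\mathbb A(p)$ be the output of Algorithm 1. For all finitely supported product distributions $p,q$ on $\mathbb Z^d$, the following hold.*

1. *$\Pr[\mathbb A(p)=z]\le e^\nu p(z)$ for every $z$. In particular, the law of $\mathbb A(p)$ is within total variation distance $\nu$ of $p$.*
2. *When the two executions share the seed,*
$$\Pr[\mathbb A(p)\ne\mathbb A(q)]\le e^\gamma\min\Big\{2H(p,q),\ \sum_i\|p_i-q_i\|_1,\ 66\,\mathrm{TV}(p,q)\Big\}.$$
3. *The expected running time is $O\big(\nu^{-1}d\log d\cdot(k+de^L)^2\big)$. For fixed $\gamma$ and $k\le d$, this is $d^{3+o(1)}/\nu$.*

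The proof is in Appendix A. Every coupling of $p$ and $q$ disagrees with probability at least $\mathrm{TV}(p,q)$, so item 2 is within a constant factor of the best coupling. It also has no additive error term, which is what allows us to bound surface area.

## 5 Replicable Rounding and Estimation

### 5.1 Rounding and Tilings

For $x\in\mathbb R^d$, define a product distribution $p^x$ on $\{0,1\}^d$ by
$$p^x_i(0)=\cos^2(\pi x_i),\qquad p^x_i(1)=\sin^2(\pi x_i).$$
Compute $b=\mathbb A(p^x)$ with $\nu=\gamma$, and return
$$R_i(x)=\big\lfloor x_i+\tfrac{1-b_i}{2}\big\rfloor. \tag{3}$$
Thus $b_i=0$ rounds to the nearest integer and $b_i=1$ rounds down. Each option has probability zero at its own boundaries.

**Theorem 4.** *Fix $\gamma\in(0,1]$. The map (3) is a periodic rounding scheme with sensitivity $2\pi e^\gamma$. At every $x$, it can be evaluated in expected time $d^{3+o(1)}$.*

Every scheme has sensitivity at least $1$, since integer points must be rounded to themselves.

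**Corollary 5.** *Let $\mathcal T=R^{-1}(0)\subseteq(-1,1)^d$. Almost surely, the integer translates of $\mathcal T$ partition $\mathbb R^d$ up to a null set. The expected surface area (perimeter) of $\mathcal T$ is at most $16e^\gamma\sqrt d$.*

Both proofs are in Appendix B. By the isoperimetric inequality, every set of volume one has surface area $\Omega(\sqrt d)$. Finding the tile that contains a point amounts to evaluating $R$.

### 5.2 Mean Estimation

**Theorem 6.** *Let $\varepsilon,\rho,\delta\in(0,1)$. There are $\rho$-replicable algorithms that estimate the mean of a distribution $\mathcal D$ within $\varepsilon$, with probability at least $1-\delta$, in the following settings.*

1. *For $\mathcal D$ on $[0,1]^d$ and error in $\ell_\infty$, using $n=O\big(\frac{d}{\varepsilon^2\rho^2}+\frac{\log(1/\delta)}{\varepsilon^2}\big)$ samples.*
2. *For $\mathcal D$ on $\mathbb R^d$ with covariance at most $I$ and error in $\ell_2$, using $n=O\big(\frac{d^2}{\varepsilon^2\rho^2}+\frac{d\log(1/\delta)}{\varepsilon^2}\big)$ samples.*

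*Their expected running time is polynomial in $n$ and $d$.*

The proof is in Appendix C. The leading terms match, up to logarithmic factors, the lower bounds of [HIKLY24], which hold regardless of running time. The first setting includes answering $d$ non-adaptive statistical queries.

### 5.3 Composition

The sampler also applies to outputs that have no geometry.

**Theorem 7.** *Let $A_1,\dots,A_d$ be $\frac1{10}$-replicable algorithms that sample from the same distribution and output bit strings. Suppose $A_i$ uses $n_i\ge1$ samples and returns an invalid answer with probability at most $\beta_i$. For every $\rho\in(0,1)$, there is a $\rho$-replicable algorithm that uses*
$$N=O\Big(\rho^{-2}\sum_in_i\Big)$$
*samples and returns $(y_1,\dots,y_d)$, where $y_i$ is invalid with probability at most $90\beta_i$. Its expected running time is polynomial in $N$ and the running times of the $A_i$.*

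The proof is in Appendix D. The bound $\widetilde O(\sum_in_i)$ for constant $\rho$ is due to [BBE+26], through general correlated sampling. What Theorem 7 adds is polynomial running time.

## 6 Conclusion and Future Directions

Batched elimination with shared random thresholds, softened across scales, gives efficient correlated sampling for product distributions. Consequently, rounding, replicable mean estimation and non-adaptive composition attain their optimal rates in polynomial time.

The algorithm is not yet practical: the exponent is three, and the factor $e^{2L}$ is large at moderate dimensions. It would be interesting to reach nearly linear time, to sample with exact marginals, and to determine which dependent distributions admit a similar sampler.

## A The Proof of Theorem 3

We first analyze one trial. Write $W_v$ and $W'_v$ for the weights on inputs $p$ and $q$. Since $F(0,\cdot)=0$, the formula in line 5 holds for every $z\in\mathbb Z^{I_v}$.

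If $v$ has children $a,b$, then $(W_a,W'_a)$, $(W_b,W'_b)$ and $U_v$ are independent, because they use disjoint parts of the seed. Our choice of $L$ gives $\eta=\gamma/B$, so $(1+\eta)^B\le e^\gamma$.

**Weights and list sizes.** Let $Z_v=\sum_zW_v(z)$. Lemma 2(1) and induction give
$$\mathbb EW_v(z)=\prod_{i\in I_v}p_i(z_i),\qquad \mathbb EZ_v=1. \tag{4}$$
At an internal node, Lemma 2(2) gives
$$\mathbb E|\operatorname{supp}W_v|\le\frac{e^L}{\theta}\,\mathbb E[Z_aZ_b]=de^L. \tag{5}$$

Conditional on the children, the variables $W_v(z)$ are pairwise independent. So $Z_v$ has conditional mean $Z_aZ_b$ and conditional variance at most $\theta Z_aZ_b$. Since $\mathbb EZ_a^2$ and $\mathbb EZ_b^2$ are at least one,
$$\mathbb EZ_v^2\le\mathbb EZ_a^2\,\mathbb EZ_b^2+\theta\le(1+\theta)\,\mathbb EZ_a^2\,\mathbb EZ_b^2 .$$
There are $d-1$ internal nodes, and $Z_i=1$ at the leaves. Therefore
$$\mathbb EZ_{\rm root}^2\le(1+1/d)^{d-1}\le e. \tag{6}$$

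**Distance between the executions.** Define
$$D_v=\mathbb E\big\|\sqrt{W_v}-\sqrt{W'_v}\big\|_2^2=2-2\,\mathbb E\big\langle\sqrt{W_v},\sqrt{W'_v}\big\rangle,$$
where the equality uses (4). Inner products multiply under tensor products, and the children are independent. Hence
$$\mathbb E\big\|\sqrt{W_a\otimes W_b}-\sqrt{W'_a\otimes W'_b}\big\|_2^2=2-2\Big(1-\frac{D_a}2\Big)\Big(1-\frac{D_b}2\Big)\le D_a+D_b .$$
Condition on the children, apply Lemma 2(3) to each candidate, and sum. This gives $D_v\le(1+\eta)(D_a+D_b)$. Every leaf has depth at most $B$, so
$$D_{\rm root}\le e^\gamma H(p,q)^2.$$

By (4), $\mathbb E\|\sqrt{W_{\rm root}}+\sqrt{W'_{\rm root}}\|_2^2\le4$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|W_{\rm root}-W'_{\rm root}\|_1\le2e^{\gamma/2}H(p,q). \tag{7}$$

Similarly, let $E_v=\mathbb E\|W_v-W'_v\|_1$. The triangle inequality, independence and (4) give
$$\mathbb E\|W_a\otimes W_b-W'_a\otimes W'_b\|_1\le E_a+E_b.$$
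By Lemma 2(4), $E_v\le\sqrt{1+\eta}\,(E_a+E_b)$. Therefore
$$E_{\rm root}\le e^{\gamma/2}\sum_i\|p_i-q_i\|_1. \tag{8}$$

**The output law.** We have $F(w,u)\le\max\{w,\theta\}$, so all weights are at most one. Thus $\Pr[z\in S]=\kappa p(z)$. By Bonferroni's inequality, pairwise independence of $V$, and (6),
$$\sigma:=\Pr[S\ne\emptyset]\ \ge\ \kappa-\frac{\kappa^2}2\,\mathbb EZ_{\rm root}^2\ \ge\ \kappa\Big(1-\frac{e\nu}8\Big)\ \ge\ \kappa e^{-\nu/2}.$$
The last inequality holds at $\nu=0$ and $\nu=1$, and hence between them by convexity.

Trials are independent, so the index $J$ of the first successful trial is geometric with mean $1/\sigma$. It follows that
$$\Pr[\mathbb A(p)=z]\le\frac{\kappa p(z)}{\sigma}\le e^{\nu}p(z).$$
The total variation distance from $p$ is therefore at most $1-e^{-\nu}\le\nu$. This proves item 1.

**Disagreement.** Let $S'$ be the set computed on input $q$. In one trial, a union bound over $z$ gives $\Pr[S\ne S']\le\kappa E_{\rm root}$. If the two sets coincide in trials $1,\dots,J$, then the outputs coincide. The event $\{J\ge j\}$ is independent of trial $j$, so
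$$\Pr[\mathbb A(p)\ne\mathbb A(q)]\le\sum_{j\ge1}\Pr[J\ge j]\,\kappa E_{\rm root}\le e^{\nu/2}E_{\rm root}.$$
Together with (7), (8) and $\nu\le\gamma$, this proves the first two bounds in item 2.

For the third bound we use the following lemma, proved in Appendix E.2.

**Lemma 8 (Intermediate Distribution).** *Suppose $\operatorname{supp}q_i\subseteq\operatorname{supp}p_i$ for all $i$, and $\tau=\mathrm{TV}(p,q)\le1/24$. There is a product distribution $\bar p$ with $H(p,\bar p)\le21\tau$ and $\sum_i\|\bar p_i-q_i\|_1\le24\tau$.*

Under these hypotheses, compare $\mathbb A(p)$ with $\mathbb A(\bar p)$ by the first bound, and $\mathbb A(\bar p)$ with $\mathbb A(q)$ by the second. The total disagreement probability is at most $e^\gamma(42+24)\tau$. If $\tau>1/24$, the claimed bound exceeds one.

To remove the support condition, replace $p_i$ by $(1-s)p_i+sq_i$. By the second bound, this changes $\mathbb A(p)$ with probability at most $2e^\gamma ds$. Now let $s\to0$.

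**Running time.** Node $v$ processes $|\operatorname{supp}W_a|\cdot|\operatorname{supp}W_b|$ candidates, at cost $O(|I_v|)$ each. By independence and (5), the expected number of candidates is at most $(k+de^L)^2$. Also $\sum_v|I_v|\le dB$, summing over internal nodes.

One trial therefore has expected cost $O(dB(k+de^L)^2)$. Since $\mathbb EJ=O(1/\nu)$, Wald's identity proves item 3. ∎

## B The Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Formula (3) gives $|R_i(x)-x_i|<1$. Since $p^{x+z}=p^x$ for $z\in\mathbb Z^d$, the scheme is periodic. The running time is Theorem 3(3) with $k=2$.

The map $t\mapsto(|\cos\pi t|,|\sin\pi t|)$ is $\pi$-Lipschitz, so $H(p^x,p^y)\le\pi\|x-y\|_2$. By Theorem 3(2),
$$\Pr[\mathbb A(p^x)\ne\mathbb A(p^y)]\le2\pi e^\gamma\|x-y\|_2.$$

Suppose now that both executions choose the same $b$, but $R_i(x)\ne R_i(y)$. Then a jump of $t\mapsto\lfloor t+(1-b_i)/2\rfloor$ lies within $|x_i-y_i|$ of $x_i$. The probability assigned to $b_i$ vanishes at that jump, so
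$$p_i^x(b_i)\le\pi^2(x_i-y_i)^2.$$
By Theorem 3(1), the probability that $b_i$ takes a value with this property is at most $2e\pi^2(x_i-y_i)^2$. Summing over $i$,
$$\Pr[R(x)\ne R(y)]\le2\pi e^\gamma\|x-y\|_2+2e\pi^2\|x-y\|_2^2 .$$
Divide the segment from $x$ to $y$ into $m$ equal pieces and take a union bound. The first term is unchanged and the second is divided by $m$. Let $m\to\infty$. ∎

**Proof of Corollary 5.** By Fubini's theorem, for almost every seed the algorithm terminates at almost every $x$. Periodicity then shows that the translates of $\mathcal T$ partition space up to a null set. In particular, $\mathcal T$ has volume one.

For $h\in\mathbb R^d$, the set $\{x:R(x+h)\ne R(x)\}$ is periodic. It therefore has the same volume inside $\mathcal T$ as inside $[0,1)^d$. By Theorem 4,
$$\mathbb E\operatorname{vol}\big(\mathcal T\,\triangle\,(\mathcal T-h)\big)=2\int_{[0,1)^d}\Pr[R(x+h)\ne R(x)]\,dx\le4\pi e^\gamma\|h\|_2 .$$

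Define the directional variation
$$P_u=\sup\Big\{\int_{\mathcal T}\partial_u\psi\ :\ \psi\in C_c^1(\mathbb R^d),\ |\psi|\le1\Big\}.$$
Taking difference quotients of $\psi$ shows that
$$P_u\le\liminf_{m\to\infty}\ m\operatorname{vol}\big(\mathcal T\,\triangle\,(\mathcal T-u/m)\big).$$
By Fatou's lemma, $\mathbb EP_u\le4\pi e^\gamma\|u\|_2$.

Applying this to the coordinate directions shows that $\mathcal T$ almost surely has finite perimeter. For such a set, the Gauss–Green formula gives $P_u=\int|\langle u,\mathbf n\rangle|$. The integral is over the reduced boundary with respect to surface measure, and $\mathbf n$ is the unit normal [AFP00, Chapter 3]. Averaging over a standard Gaussian $u$ gives
$$\sqrt{2/\pi}\ \mathbb E\operatorname{Per}(\mathcal T)\le4\pi e^\gamma\sqrt d .$$
Finally, $4\pi\sqrt{\pi/2}<16$. ∎

## C The Proof of Theorem 6

Use Theorem 4 with $\gamma=1$. Let $\mu$ be the mean of $\mathcal D$, and let $\widehat\mu,\widehat\mu'$ be the empirical means in the two executions. In both settings each coordinate has variance at most one, so $\mathbb E\|\widehat\mu-\widehat\mu'\|_2\le\sqrt{2d/n}$. The seed is independent of the data. Hence, for any grid width $s>0$,
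$$\Pr\big[sR(\widehat\mu/s)\ne sR(\widehat\mu'/s)\big]\le\frac{2\pi e}{s}\sqrt{\frac{2d}{n}}. \tag{9}$$

**Error in $\ell_\infty$.** Take $s=\varepsilon/2$ and output $sR(\widehat\mu/s)$. The right side of (9) is at most $\rho$ once $n\ge Cd/(\varepsilon\rho)^2$, for an absolute constant $C$.

By Hoeffding's inequality, $\|\widehat\mu-\mu\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$ once $n\ge2\log(2d/\delta)/\varepsilon^2$. Rounding adds at most $\varepsilon/2$. The stated sample size meets both requirements.

**Error in $\ell_2$.** Take $s=\varepsilon/(2\sqrt d)$, so that rounding adds at most $\varepsilon/2$. The right side of (9) is at most $\rho/2$ once $n\ge Cd^2/(\varepsilon\rho)^2$.

We guard against heavy tails by the standard median-of-means argument. Let $\delta'=\min\{\delta,\rho/8\}$. Split the sample into $\Theta(\log(1/\delta'))$ groups, each of size at least $2304d/\varepsilon^2$; the stated sample size allows this. By Markov's inequality, each group mean is within $\varepsilon/24$ of $\mu$ with probability at least $3/4$. So with probability at least $1-\delta'$, more than half of them are.

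Let $\widetilde\mu$ be a group mean within $\varepsilon/12$ of more than half of the group means, or an arbitrary group mean if there is none. On the preceding event, such a mean exists and $\|\widetilde\mu-\mu\|_2\le\varepsilon/8$.

The algorithm rounds $\widehat\mu$ if $\|\widehat\mu-\widetilde\mu\|_2\le\varepsilon/4$, and rounds $\widetilde\mu$ otherwise. With probability at least $1-\delta$, its error is at most $3\varepsilon/8+\varepsilon/2<\varepsilon$.

Each execution uses the second branch with probability at most $\delta'+64d/(n\varepsilon^2)\le\rho/4$. Together with (9), this proves $\rho$-replicability. ∎

## D The Proof of Theorem 7

**The algorithm.** Let $\ell=\lceil50\log(2d/\rho)\rceil$. We build one distribution $p_i$ for each $A_i$, reusing the same $N$ samples for every $i$.

Split the samples into $m_i=\lfloor N/n_i\rfloor\ge N/(2n_i)$ groups of size $n_i$. Draw $\ell$ independent shared seeds for $A_i$, and run $A_i$ on each group with each seed. Let $f_j(y)$ be the fraction of groups on which seed $j$ produces $y$, and put
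$$a(j,y)=\big(f_j(y)-\tfrac12\big)_+ .$$
If $\|a\|_2^2\ge\ell/128$, set $p_i(j,y)=a(j,y)^2/\|a\|_2^2$. Otherwise, let $p_i$ be the point mass at $(1,y)$, where $y$ is the output on the first group with the first seed.

In both cases $p_i$ has at most $\ell$ atoms, which we encode injectively as integers. Run Algorithm 1 on $p_1\otimes\dots\otimes p_d$ with $\gamma=\nu=1$, and return the $y$-components. The running time follows from Theorem 3(3).

**Replicability.** Fix $i$. Let $P_j$ be the output law of $A_i$ given seed $j$, and let $a^*(j,y)=(P_j(y)-\frac12)_+$.

Since $\max_yP_j(y)\ge\sum_yP_j(y)^2$, the replicability of $A_i$ gives $\mathbb E[1-\max_yP_j(y)]\le1/10$. By Markov's inequality, $\max_yP_j(y)\ge3/4$ with probability at least $3/5$. By Hoeffding's inequality, this holds for at least half of the seeds, except with probability $e^{-\ell/50}\le\rho/(2d)$. In that case
$$\|a^*\|_2^2\ge\ell/32. \tag{10}$$
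Condition on seeds for which (10) holds for every $i$. This excludes probability at most $\rho/2$.

Each $f_j$ is the empirical distribution of $m_i$ independent draws from $P_j$, so $\mathbb E\|a-a^*\|_2^2\le\ell/m_i$. We claim that
$$\Big\|\sqrt{p_i}-\frac{a^*}{\|a^*\|_2}\Big\|_2\le\frac{3\|a-a^*\|_2}{\|a^*\|_2}.$$
When $\sqrt{p_i}=a/\|a\|_2$, the triangle inequality gives this with constant $2$. Otherwise $\|a\|_2<\|a^*\|_2/2$ by (10). The right side then exceeds $3/2$, while two nonnegative unit vectors are at distance at most $\sqrt2$.

The expected square of the left side is therefore at most $288/m_i$. For the distributions $p,p'$ built by two executions,
$$\mathbb EH(p,p')^2\le\sum_i\frac{4\cdot288}{m_i}\le\frac{2304}{N}\sum_in_i .$$
By Theorem 3(2) and Jensen's inequality, the outputs differ with probability at most $96e\sqrt{\sum_in_i/N}$. This is at most $\rho/2$ for the stated $N$.

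**Validity.** Here we do not condition on the seeds. For $f\in[0,1]$ we have $(f-\frac12)_+^2\le f/4$. The expected mass that $p_i$ places on invalid answers is therefore at most
$$\beta_i+\frac{128}{\ell}\sum_{j=1}^\ell\frac14\,\mathbb E\sum_{y\text{ invalid}}f_j(y)\le33\beta_i .$$
By Theorem 3(1), $y_i$ is invalid with probability at most $33e\beta_i\le90\beta_i$. ∎

## E Deferred Lemmata

### E.1 The Proof of Lemma 2

**Item 1.** Clearly $F_t(0,u)=0$. For $0<t\le\theta$ we have $\Pr[Ut<w]=\min\{1,w/t\}$. Hence
$$\mathbb EF_t(w,U)=w,\qquad \mathbb EF_t(w,U)^2=w\max\{w,t\}\le w^2+\theta w .$$
Since $F$ is an average of the $F_t$, the claims follow from linearity and Jensen's inequality.

**Item 2.** If $F(w,u)>0$, then $u\theta e^{-L}<w$.

**Item 3.** If $w$ or $w'$ is zero, this follows from item 1. Assume both are positive, and define
$$K(s,u)=\max\{1,e^{-s}\}\,\mathbf 1\{u<e^s\},\qquad \varphi_w(s)=\sqrt{g\big(s-\log(w/\theta)\big)} .$$
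For every real $s$ we have $\mathbb EK(s,U)=1$. Substituting $s=r+\log(w/\theta)$ in (1) gives
$$F(w,u)=w\int_{\mathbb R}\varphi_w(s)^2K(s,u)\,ds .$$
The kernel $K$ does not depend on $w$. By the Cauchy–Schwarz inequality,
$$\sqrt{F(w,u)F(w',u)}\ \ge\ \sqrt{ww'}\int_{\mathbb R}\varphi_w(s)\varphi_{w'}(s)K(s,u)\,ds .$$
Take expectations, and use item 1 and $\|\varphi_w\|_{L^2}=\|\varphi_{w'}\|_{L^2}=1$. We obtain
$$\mathbb E\big(\sqrt{F(w,U)}-\sqrt{F(w',U)}\big)^2\le\big(\sqrt w-\sqrt{w'}\big)^2+\sqrt{ww'}\,\|\varphi_w-\varphi_{w'}\|_{L^2}^2. \tag{11}$$

The function $\sqrt g$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/L$. The functions $\varphi_w$ and $\varphi_{w'}$ are translates of it at distance $\Delta=|\log(w/w')|$. Therefore
$$\|\varphi_w-\varphi_{w'}\|_{L^2}\le\pi\Delta/L.$$
On the other hand,
$$\big(\sqrt w-\sqrt{w'}\big)^2=4\sqrt{ww'}\,\sinh^2(\Delta/4)\ge\sqrt{ww'}\,\Delta^2/4 .$$
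So the last term of (11) is at most $(4\pi^2/L^2)(\sqrt w-\sqrt{w'})^2$, as required.

**Item 4.** Write $X=\sqrt{F(w,U)}$ and $Y=\sqrt{F(w',U)}$. By the Cauchy–Schwarz inequality and items 1 and 3,
$$\mathbb E|X^2-Y^2|\le\|X-Y\|_{L^2}\|X+Y\|_{L^2}\le\sqrt{1+\eta}\,\big|\sqrt w-\sqrt{w'}\big|\big(\sqrt w+\sqrt{w'}\big).$$
The right side equals $\sqrt{1+\eta}\,|w-w'|$. ∎

### E.2 The Proof of Lemma 8

The proof is a martingale truncation argument. We may assume $\tau>0$. Put $\lambda=12\tau\le1/2$. Draw $z\sim p$ and define
$$\xi_i=\frac{q_i(z_i)}{p_i(z_i)}-1,\qquad \bar\xi_i=\xi_i\,\mathbf 1\{|\xi_i|\le\lambda\},\qquad M_j=\prod_{i\le j}(1+\xi_i).$$
The $\xi_i$ are independent with mean zero. Thus $(M_j)$ is a martingale with $M_0=1$ and $\mathbb E|M_d-1|=2\tau$.

Let $T$ be the first $j$ with $|M_j-1|>\lambda/3$, or $T=\infty$ if there is none. Doob's inequality gives $\Pr[T\le d]\le6\tau/\lambda=1/2$. So the event $\{T\ge i\}$ has probability at least $1/2$. It is independent of $\xi_i$, and on it $M_{i-1}\in[2/3,4/3]$.

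**Large increments.** If $T\ge i$ and $|\xi_i|>\lambda$, then
$$|M_i-1|\ge\tfrac23|\xi_i|-\tfrac\lambda3>\tfrac13|\xi_i|>\tfrac\lambda3,$$
and so $T=i$. Optional stopping for the submartingale $|M_j-1|$ gives
$$2\tau\ge\mathbb E|M_{T\wedge d}-1|\ge\frac16\sum_i\mathbb E|\xi_i-\bar\xi_i|. \tag{12}$$

**Small increments.** Let $\Psi(t)=t^2$ for $|t|\le2\lambda$, and $\Psi(t)=4\lambda|t|-4\lambda^2$ otherwise. This function is convex and continuously differentiable, and $\Psi(t)\le4\lambda|t|$. Consider
$$G_i=\Psi(M_i-1)-\Psi(M_{i-1}-1)-\Psi'(M_{i-1}-1)(M_i-M_{i-1})\ge0 .$$
If $T\ge i$ and $|\xi_i|\le\lambda$, both arguments of $\Psi$ lie in $[-2\lambda,2\lambda]$. In that case $G_i=M_{i-1}^2\xi_i^2\ge\frac49\xi_i^2$. The linear term in $G_i$ has mean zero, so
$$8\lambda\tau\ge\mathbb E\Psi(M_d-1)=\sum_i\mathbb EG_i\ge\frac29\sum_i\mathbb E\bar\xi_i^2. \tag{13}$$

**The intermediate distribution.** Set $\bar p_i=p_i\cdot(1+\bar\xi_i-\mathbb E\bar\xi_i)$. This is a probability distribution because $|\bar\xi_i|\le1/2$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ and (13),
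$$H(p,\bar p)^2\le\sum_i\operatorname{Var}\bar\xi_i\le36\lambda\tau=432\tau^2\le(21\tau)^2 .$$
Since $\mathbb E\bar\xi_i=-\mathbb E(\xi_i-\bar\xi_i)$, inequality (12) gives
$$\sum_i\|q_i-\bar p_i\|_1\le2\sum_i\mathbb E|\xi_i-\bar\xi_i|\le24\tau .\qquad∎$$

## F Computational Performance of Algorithm 1

We show that exact real arithmetic is not essential. Suppose the listed integer values have at most $b$ bits, and the input probabilities can be approximated in time polynomial in the number of digits requested.

Fix $\beta\in(0,1/2)$. We describe an implementation that reads only finite prefixes of the seed numbers. On each input, it agrees with Algorithm 1 with probability at least $1-\beta$. Its expected running time is larger by a factor polynomial in $d$, $b$, $\log k$, $\log(1/\nu)$ and $\log(1/\beta)$.

Stop after $J_0=O(\nu^{-1}\log(1/\beta))$ trials, chosen so that Algorithm 1 needs more with probability at most $\beta/3$. These trials involve at most $Q=dJ_0k^d$ values $U_v(z)$ and $V(z)$, counting all candidates in the products of the input lists.

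Put $\zeta=\beta/(6Q)$. Each of these values is uniform, and $V$ is independent of $W_{\rm root}$. So, except with probability $2\beta/3$, both of the following hold:

- All these values lie in $[\zeta,1-\zeta]$.
- Every $V(z)$ is at distance at least $\zeta$ from $\kappa W_{\rm root}(z)$.

The implementation aborts if a computed value of $U_v$ or $V$ is within $\zeta/2$ of an integer.

For $w\in[0,1]$ and $u\in(0,1)$, the function $F$ is continuous, and differentiating (1) gives, almost everywhere,
$$0\le\partial_wF\le1+\frac{2}{Lu},\qquad -\frac{2}{Lu}\le\partial_uF\le0 .$$
Round the numbers $U_v(z)$ upward, and round all weights downward to nonnegative values. By monotonicity, every computed list is contained in the corresponding exact list. The bound on the number of candidates processed in a trial therefore still holds.

All weights are at most one, so each level of the tree multiplies the absolute error by $O(1/\zeta)$. Hence $O(b+B\log(1/\zeta))$ bits of precision determine every $V(z)$ and $W_{\rm root}(z)$ within $\zeta/4$. This reproduces every set $S$ exactly.

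The disagreement and error probabilities in Theorems 3, 4, 6 and 7 thus increase by at most $2\beta$. The same implementation locates any given point in the tiling of Corollary 5 with probability at least $1-\beta$ over the seed.
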